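\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Sub}{\mathsf{SubOpt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rE}{r^{\mathsf E}}
\newcommand{\piE}{\pi^{\mathsf E}}
\newcommand{\gE}{g^{\mathsf E}}
\newcommand{\eh}{\hat\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
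\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\im}{\mathrm i}

\title{Transferable Rewards in Continuous State Spaces:\\
Two Generic Experts Suffice, and Process Noise Sets the Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) promises rewards that remain valid when the dynamics change. Existing finite-sample guarantees of this kind need finitely many states, finitely many reward parameters, or a known normalization of the reward. We determine what can be transferred without these assumptions, for entropy-regularized experts who control nonlinear systems on a $d$-dimensional torus. The principal angle that governs the finite case vanishes as soon as the transitions have densities. Nevertheless, we prove that two generic experts suffice, and that the only obstruction to transfer is process noise. Suppose that the reward is $\beta$-H\"older in $D$ variables, the experts face Gaussian noise of variance $\sigma_0^2$, and the target is an arbitrary system with Gaussian noise of variance $\sigma^2$. Then the minimax transfer error from $n$ demonstrations is
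\[
n^{-\min\{2\beta/(2\beta+D),\ \sigma^2/\sigma_0^2\}+o(1)},
\]
provided that $\beta\ge d/4$ or that the experts share their initial states. If noiseless targets are allowed, the error is of order $(\log n)^{-\beta}$. In contrast, two generic noiseless experts, even with a single continuous input, yield a reward that transfers to every transition law at rate $(\log n/n)^{2\beta/(2\beta+D)}$. Our lower bounds also hold for learners who choose environments adaptively. For general additive noise, we give a necessary and sufficient condition for the transfer error to be bounded by a multiple of the training error.
\end{abstract}

\section{Introduction}

Inverse reinforcement learning infers a reward from the demonstrations of an expert. Its main advantage over copying the expert is supposed to be that a reward can be optimized again after the dynamics have changed \citep{ng2000}. However, one expert determines the reward only up to potential shaping \citep{ng1999}, and shaping terms depend on the dynamics. Two experts who share a reward but act under different dynamics can remove this ambiguity \citep{cao,rolland}. For finite Markov decision processes (MDPs), \citet{sk24} made this quantitative by bounding the transfer error in terms of the second principal angle between the two shaping spaces. They asked for necessary conditions and for an extension to continuous spaces.

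The applications that motivate transfer, such as reusing a driving reward on another vehicle, have continuous states and rewards of no known parametric form. We therefore ask: \emph{To which dynamics can such a reward be transferred, from how many experts, and at what cost in demonstrations?} The finite theory does not settle this, because the second principal angle between any two transition laws with densities is zero (Example~\ref{ex:angle}).

\paragraph{Contributions}
We consider two experts with dynamics $s'=F_k(s,a)+\text{noise}$, $k=0,1$.
\begin{itemize}
\item We introduce two separation properties of the pair $(F_0,F_1)$ and prove that they are generic in every state dimension (Theorem~\ref{thm:generic}). The strong property needs only one continuous input, and the weak property needs only two actions.
\item For strongly separating pairs, we characterize both the training error and the transfer error up to constants. This gives a necessary and sufficient condition for transfer at no loss in rate (Theorem~\ref{thm:criterion}).
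\item For weakly separating pairs and Gaussian noise, we show that every bounded continuous reward for which both experts are $\eh$-optimal transfers with error $\eh^{\,\min\{1,\sigma^2/\sigma_0^2\}-o(1)}$. No number of further experts with the same noise improves this exponent (Theorem~\ref{thm:gauss}).
\item We determine the minimax rate of transfer for H\"older rewards. Two fixed experts match, up to lower-order factors, a lower bound for all adaptive choices of environments (Theorem~\ref{thm:minimax}).
\item We verify strong separation for a car driven at two speeds (Section~\ref{sec:car}).
\end{itemize}

\section{Background}

\paragraph{Notation}
The state space is the torus $\Sc=\R^d/\mathbb Z^d$. The action space $\Ac$ is either $[0,1]^m$ with $m\ge1$, or a finite set with at least two elements, in which case we put $m=0$. Let $\Zc=\Sc\times\Ac$ and $D=d+m$. Densities, inner products, and the norms $\norm\cdot_p$ refer to uniform probability measures. For functions defined everywhere, $\norm\cdot_\infty$ is the supremum norm. We write
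\[
(Ef)(s,a)=f(s),\qquad \bar v(s)=\int v(s,a)\,da,\qquad v^\circ=v-\int v .
\]
The H\"older norm $\norm\cdot_{C^\beta}$ controls the derivatives up to order $\lceil\beta\rceil-1$ and the H\"older seminorm of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. Smooth means $C^\infty$. Given $R>0$, let $\Rc_0$ be the set of continuous rewards with $\norm r_\infty\le R$, and let $\Rc_\beta=\{r:\norm r_{C^\beta}\le R\}$ for $\beta>0$. Constants $c,C>0$ may depend on the fixed data of the problem, including the experts' dynamics and the noise laws. They never depend on the rewards, the sample size, or the choice of a target within its class.

\paragraph{Regularized MDPs}
Fix a discount $\gamma\in(0,1)$ and a temperature $\tau>0$, and let $H=1/(1-\gamma)$. A transition law $P$ is a Markov kernel from $\Zc$ to $\Sc$, which we also view as an operator on functions. A policy is a conditional density $\pi(s,a)$. The initial state is uniform. Let $\mu_P^\pi$ be the normalized discounted occupancy measure, and note that its state marginal satisfies $\nu_P^\pi\ge(1-\gamma)\,ds$. The objective is $J_P(r,\pi)=\int(r-\tau\log\pi)\,d\mu_P^\pi$.

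The map $V\mapsto\tau\log\int e^{(r+\gamma PV)/\tau}da$ is a $\gamma$-contraction \citep{geist}. Its fixed point $V_P^r$ satisfies $\norm{V_P^r-V_P^{r'}}_\infty\le H\norm{r-r'}_\infty$ and $V_P^0=0$. The optimal policy is given by
\begin{equation}\label{eq:policy}
\tau\log\pi_P^r=r-(E-\gamma P)V_P^r .
\end{equation}
In particular, $|\tau\log\pi_P^r|\le2RH$ for $r\in\Rc_0$. Telescoping gives
\begin{equation}\label{eq:flow}
\int(E-\gamma P)f\,d\mu_P^\pi=(1-\gamma)\int f
\end{equation}
for all bounded $f$ and all $\pi$. Together with \eqref{eq:policy}, this yields the known identity \citep{mei,sk24}
\begin{equation}\label{eq:subopt}
\Sub_P(r,\pi):=J_P(r,\pi_P^r)-J_P(r,\pi)=\tau\int\KL\big(\pi(s,\cdot)\,\|\,\pi_P^r(s,\cdot)\big)\,d\nu_P^\pi(s).
\end{equation}

\paragraph{Reward equivalence}
Adding an element of the shaping space $\Uc_P=\{(E-\gamma P)f: f\text{ bounded}\}$ to a reward does not change its optimal policy. This space contains the constants. Whenever we compare two rewards $r,r'$, we write
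\begin{equation}\label{eq:delta}
\Delta=r-r',\qquad f_P=V_P^r-V_P^{r'},\qquad \delta_P=\tau\log\frac{\pi_P^r}{\pi_P^{r'}}=\Delta-(E-\gamma P)f_P .
\end{equation}

\section{Transferability}

\subsection{Problem formulation}

A \emph{noise} is an operator $Nf(x)=\E f(x+\xi)$, where $\xi$ is a random element of $\Sc$. Its Fourier multipliers are $\hat N(j)=\E e^{2\pi\im j\cdot\xi}$, $j\in\mathbb Z^d$. We write $N_\sigma$ for Gaussian noise with covariance $\sigma^2I$. Thus $\hat N_\sigma(j)=e^{-2\pi^2\sigma^2|j|^2}$, and $N_0$ is the identity.

Two experts optimize the same unknown reward $\rE\in\Rc_0$ under the known transition laws
\[
P^kf=(Nf)\circ F_k,\qquad k=0,1,
\]
where $F_0,F_1:\Zc\to\Sc$ are smooth. We abbreviate a subscript $P^k$ to $k$, and denote the experts' policies by $\piE_k$. The targets are arbitrary dynamics followed by a given noise $N'$:
\[
\Pc(N')=\{QN':Q\text{ is any transition law}\},\qquad \Pc_\sigma=\Pc(N_\sigma).
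\]
The classes $\Pc_\sigma$ grow as $\sigma$ decreases, and $\Pc_0$ contains every transition law.

Following \citet{sk24}, we call $\hat r$ \emph{$\varepsilon$-transferable} to $\Pc$ if $\Sub_P(\rE,\pi_P^{\hat r})\le\varepsilon$ for all $P\in\Pc$. The \emph{training error} of $\hat r$ is $\eh=\max_k\Sub_k(\hat r,\piE_k)$.

\subsection{Related work}

Identification from exactly known policies is studied by \citet{fu}, \citet{cao}, and \citet{rolland}, and for counterfactuals in econometrics by \citet{kss}. The finite-sample transfer bound of \citet{sk24} is proportional to $\eh$ and grows like the inverse square of the second principal angle. \citet{villin} select dynamics actively in finite MDPs with linear rewards. They obtain a transfer error $\tilde O(1/n)$, plus a bias from directions that no available dynamics identify.

In general state spaces, \citet{sk26} prove fast rates for linear rewards in a single environment. \citet{belomestny} give nonparametric rates for one canonical representative of the reward. \citet{hao} bound the transfer error when the reward is pinned down by a known anchor. Such a normalization supplies the shaping potential, whereas here it has to be learned.

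\paragraph{Limitations}
Linear rewards and normalizations both sidestep the following phenomenon.

\begin{example}\label{ex:angle}
The sine of the second principal angle is the infimum of the $L^2$ distance from $v$ to $\Uc_{P^1}$, over $v\in\Uc_{P^0}$ with $\int v=0$ and $\norm v_2=1$. Let $P^0,P^1$ be any two transition laws with densities, and let $f_j(s)=\sqrt2\cos(2\pi js_1)$. By the Riemann--Lebesgue lemma and dominated convergence, $\norm{P^kf_j}_2\to0$. So both $(E-\gamma P^0)f_j$ and $(E-\gamma P^1)f_j$ differ by $o(1)$ from $Ef_j$, which has mean zero and norm one. The angle is therefore zero, however different the two systems are.
\end{example}

\subsection{Theoretical insights}

\paragraph{The visible part of a reward}
An agent cannot aim at features of the state that are finer than its noise. Accordingly, we define the \emph{visible part} of $\Delta$ by blurring its state-only component:
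\[
T_N\Delta=\Delta-E\bar\Delta+EN\bar\Delta^\circ .
\]
The operator $T_N$ annihilates constants and has norm at most $4$ on every $L^p$. Without noise, $T_N\Delta=\Delta^\circ$. Part (c) of the next lemma shows that only the visible part matters in $\Pc(N)$. The proof is in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Let $r,r'\in\Rc_0$, let $P$ be a transition law, and let $\mu,\mu'$ be the occupancy measures of $\pi_P^r,\pi_P^{r'}$.
\begin{itemize}
\item[(a)] Every policy $\pi$ satisfies $\Sub_P(r,\pi)\ge\tau(1-\gamma)\norm{\sqrt\pi-\sqrt{\pi_P^r}}_2^2$. Moreover, $\norm{\sqrt{\pi_P^r}-\sqrt{\pi_P^{r'}}}_2\ge c\norm{\delta_P}_2$.
\item[(b)] Every $e\in\Delta+\Uc_P$ satisfies $\Sub_P(r,\pi_P^{r'})\le\frac H{2\tau}\int e^2\,d(\mu+\mu')$. If $P\in\Pc(N)$ and $N$ has a bounded density, this is at most $C\norm e_2^2$.
\item[(c)] If $P\in\Pc(N)$, then $\norm{\delta_P}_\infty\le6H\norm{T_N\Delta}_\infty$ and $\Sub_P(r,\pi_P^{r'})\le\frac{9H}\tau\norm{T_N\Delta}_\infty^2$.
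\end{itemize}
\end{lemma}

\paragraph{Separation}
The main issue is whether two experts reveal all of the visible part. For a triple $u=(u_0,u_1,u_2)$ of functions on $\Sc$, let
\[
Bu=u_0\circ F_0+u_1\circ F_1+Eu_2 .
\]
As in \citet{rolland}, we subtract the two instances of \eqref{eq:delta} to eliminate the reward:
\begin{equation}\label{eq:web}
\delta_0-\delta_1=B(\gamma Nf_0,\,-\gamma Nf_1,\,f_1-f_0).
\end{equation}
The operator $B$ does not involve the noise. It may therefore have a stable inverse, despite Example~\ref{ex:angle}. We call the pair $(F_0,F_1)$ \emph{invertible} if every $F_k(\cdot,a)$ is a diffeomorphism of $\Sc$. This is the case for time-sampled differential equations.

\begin{definition}[Separation]\label{def:sep}
An invertible pair is \emph{strongly separating} if there is a linear operator $\Lambda$, bounded from $L^p(\Zc)$ to $L^p(\Sc)$ uniformly in $p\in[1,\infty]$, with $\Lambda Bu=u_0^\circ$ for all bounded $u$.

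A pair is \emph{weakly separating} if there are constants $C_M=e^{o(M^2)}$ such that $\norm{u_0^\circ}_\infty\le C_M\norm{Bu}_\infty$ whenever $u_0,u_1$ are trigonometric polynomials of degree at most $M$ in each variable and $u_2$ is continuous.
\end{definition}

Strong separation implies weak separation. Both are typical.

\begin{theorem}[Generic pairs separate]\label{thm:generic}
Let $d\ge1$ be arbitrary.
\begin{itemize}
\item[(a)] If $m\ge1$, the strongly separating pairs contain an open and dense subset of the invertible pairs, in the $C^\infty$ topology.
\item[(b)] There is a random smooth field $X:\Sc\to\R^d$, with a deterministic bound on each $C^l$ norm, that has the following property. Let $m\ge0$, let $F_0,F_1$ be any smooth maps, possibly equal, and let $\chi:\Ac\to\R$ be smooth, zero at one action, and nonzero at another. For independent copies $X_0,X_1$ of $X$, the pair $F_k(s,a)+\chi(a)X_k(s)$ is almost surely weakly separating.
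\end{itemize}
\end{theorem}

With $\chi(a)=\lambda a_1$ and $\lambda$ small, part (b) only perturbs the gain of one input. It thus applies within the class of control-affine systems.

\begin{proof}[Sketch of proof]
For (a), $B^*B$ is a multiplication operator times $I+K$, where $K$ averages over one random action. For a generic pair, $d$ random actions spread a point over all $d$ dimensions, so $K^d$ is compact. The kernel of $B$ is then finite-dimensional, and small perturbations remove its nonconstant elements one dimension at a time. For (b), the field has many more independent parameters at fine scales than a polynomial of degree $M$ has coefficients, so a small-ball estimate survives a union bound. The full proofs are in Appendices~\ref{app:strong} and~\ref{app:weak}.
\end{proof}

Several ingredients have classical origins. Solutions of $Bu=0$ are abelian relations of a three-web \citep{blaschke}. Compactness is the standard route to stability in additive regression \citep{breiman}. Gaining dimensions by composition is familiar from discrete-time control \citep{jakubczyk} and from Radon transforms \citep{cnsw}. Part (b) is genericity in the spirit of \citet{hunt}.

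\subsection{Necessary and sufficient conditions for transferability}

We first show that a strongly separating pair reveals the whole visible part.

\begin{proposition}\label{prop:reconstruct}
Let the pair be strongly separating, and let $N$ be any noise. There are linear operators $L_0,L_1$ such that $T_N\Delta=L_0\delta_0+L_1\delta_1$ for all $r,r'\in\Rc_0$. Their norms on $L^p(\Zc)$ are bounded in terms of $F_0,F_1,\gamma$ only.
\end{proposition}

\begin{proof}
Put $h=\gamma Nf_0^\circ$. By \eqref{eq:delta}, $\Delta=\delta_0-h\circ F_0+Ef_0-\gamma\int f_0$. Hence, for any pair,
\begin{equation}\label{eq:visible}
T_N\Delta=T_N(\delta_0-h\circ F_0)+\gamma^{-1}Eh .
\end{equation}
For a strongly separating pair, \eqref{eq:web} gives $h=\Lambda(\delta_0-\delta_1)$. Composition with $F_0$ is bounded on every $L^p$ by invertibility.
\end{proof}

\begin{theorem}\label{thm:criterion}
Let the pair be strongly separating, and use \eqref{eq:delta} with $r=\rE$ and $r'=\hat r\in\Rc_0$.
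\begin{itemize}
\item[(a)] For every noise $N$,
\[
\norm{T_N\Delta}_2^2\le C\eh\qquad\text{and}\qquad\sup_{P\in\Pc(N)}\norm{\delta_P}_\infty\le C\max_k\norm{\delta_k}_\infty .
\]
Without noise, the second principal angle is positive.
\item[(b)] Let $N$ and $N'$ have bounded densities. Let $\Pc$ be a set of laws $QN'$ with $\sup\norm Q_{L^2\to L^2}<\infty$ that contains the two systems $F_0,F_1$ with noise $N'$. Then
\[
\eh\asymp\norm{T_N\Delta}_2^2\qquad\text{and}\qquad\sup_{P\in\Pc}\Sub_P(\rE,\pi_P^{\hat r})\asymp\norm{T_{N'}\Delta}_2^2 .
\]
There is a constant $C$ such that $\hat r$ is $C\eh$-transferable to $\Pc$ for all $\rE,\hat r\in\Rc_0$ if and only if there is a constant $C'$ such that $|\hat N'(j)|\le C'|\hat N(j)|$ for all $j\in\mathbb Z^d$.
\end{itemize}
\end{theorem}

The criterion compares only the two noise laws. The nominal dynamics of the targets affect only the constants. For Gaussian noise, we can also quantify the loss when the criterion fails, and weak separation is enough.

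\begin{theorem}\label{thm:gauss}
Let the pair be weakly separating, let $N=N_{\sigma_0}$, let $\sigma_0,\sigma>0$, and put $\theta=\sigma^2/\sigma_0^2$. For every $0<\kappa<\min\{1,\theta\}$ there is a constant $C_\kappa$ such that every $\hat r\in\Rc_0$ is $C_\kappa\eh^{\,\kappa}$-transferable to $\Pc_\sigma$. This is false for every $\kappa>\min\{1,\theta\}$, even if $\eh$ is replaced by the supremum of the training errors over all environments in $\Pc_{\sigma_0}$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:transfer}. They apply to the output of any IRL algorithm whose rewards lie in $\Rc_0$. The exponent $\theta$ is the stability exponent of the backward heat equation, and the role of separation is to reduce reward transfer to that problem. One expert is never enough: a difference $\Delta=(E-\gamma P^0)f$ with $Nf$ nonconstant has $\delta_0=0$, but separation forces $\delta_1\ne0$.

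\section{Algorithm}\label{sec:alg}

Now let $\rE\in\Rc_\beta$ and $N=N_{\sigma_0}$. We observe $n$ trajectories of a fixed length from each expert. They are either all independent, or \emph{paired}, meaning that the $i$-th trajectories of the two experts start from the same random state and are otherwise independent. Define
\[
\mathfrak M_n=\inf_{\hat r}\ \sup_{\rE\in\Rc_\beta}\E\sup_{P\in\Pc_\sigma}\Sub_P(\rE,\pi_P^{\hat r}),\qquad \alpha=\frac{2\beta}{2\beta+D}.
\]
Note that $n^{-\alpha}$ is the usual squared-error rate for estimating a $\beta$-H\"older density on $\Zc$, that is, for cloning a policy of this smoothness.

\begin{theorem}[Minimax rate of reward transfer]\label{thm:minimax}
Let the pair be strongly separating if $\sigma_0=0$, and weakly separating if $\sigma_0>0$.
\begin{itemize}
\item[(a)] If $\sigma_0=0$, then $c\,n^{-\alpha}\le\mathfrak M_n\le C(\log n/n)^\alpha$ for every $\sigma\ge0$.
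\item[(b)] If $\sigma_0,\sigma>0$, and if $\beta\ge d/4$ or the data are paired, then
\[
\mathfrak M_n=n^{-\min\{\alpha,\ \sigma^2/\sigma_0^2\}+o(1)} .
\]
\item[(c)] If $\sigma_0>0$ and $\sigma=0$, then $\mathfrak M_n\asymp(\log n)^{-\beta}$.
\end{itemize}
The upper bounds are attained by Algorithm~1, which does not depend on $\sigma$. The lower bounds also hold for an active learner who makes $O(n)$ adaptive queries $(P,s)\in\Pc_{\sigma_0}\times\Sc$, each answered by an action drawn from $\pi_P^{\rE}(s,\cdot)$, and who may output a separate policy for each target. For strongly separating pairs, they hold even if the only targets are the experts' own two systems with noise $N_\sigma$.
\end{theorem}

Thus transfer has the same exponent as cloning whenever $\sigma^2\ge\alpha\sigma_0^2$, which includes targets that are somewhat less noisy than the source. Below this threshold, error $\varepsilon$ requires $\varepsilon^{-\sigma_0^2/\sigma^2+o(1)}$ demonstrations. For noiseless targets it requires $\exp(\Theta(\varepsilon^{-1/\beta}))$.

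Inserting $\eh=n^{-\alpha}$ into Theorem~\ref{thm:gauss} gives only the exponent $\alpha\min\{1,\theta\}$. To do better, we use the \emph{contrast}
\begin{equation}\label{eq:contrast}
g^r=v-E\bar v,\qquad\text{where }v=\gamma\,(P^1V_1^r-P^0V_0^r)/\tau .
\end{equation}
By \eqref{eq:policy}, $\pi_1^r(s,\cdot)\propto\pi_0^r(s,\cdot)\,e^{g^r(s,\cdot)}$. If $\sigma_0>0$, the contrast is smooth however rough $r$ is. It can therefore be estimated faster than either policy.

Let $\rho_n=(\log n/n)^{\alpha/2}$ and $b=1/\lceil\rho_n^{-1/\beta}\rceil$. Partition $\Zc$ into cubes of side $b$, separately for each action if $\Ac$ is finite. Let $\Fc$ consist of the functions that vanish off one cube, and on it equal $b^{-D}$ times a monomial of degree at most $\beta$ in the coordinates rescaled to $[0,1]^D$. We write $\hat\E_k$ for an average over the initial state-action pairs of expert $k$. These have density $\piE_k$ on $\Zc$. Each step and each repetition below uses its own equal share of the data.

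\begin{center}
\begin{minipage}{0.95\linewidth}
\hrule\smallskip
\textbf{Algorithm 1:} Two-expert IRL in continuous spaces
\smallskip\hrule
\begin{enumerate}
\item Let $\hat\Rc=\{r\in\Rc_\beta:|\ip\varphi{\pi_k^r}-\hat\E_k\varphi|\le C_0\rho_n\text{ for }k=0,1\text{ and }\varphi\in\Fc\}$, where $C_0$ is a large constant. Return $0$ if $\hat\Rc$ is empty.
\item If $\sigma_0=0$, pick $r\in\hat\Rc$. Repeat the following a sufficiently large constant number of times, and return $r$. Compute
\[
y_\varphi=\ip\varphi{r^\circ}+\tau\sum_{k}\Big(\hat\E_k\big[L_k^*\varphi/\pi_k^r\big]-\int L_k^*\varphi\Big),\qquad\varphi\in\Fc,
\]
and replace $r$ by a minimizer of $\max_\varphi|\ip\varphi{r^\circ}-y_\varphi|$ over $\Rc_\beta$.
\item If $\sigma_0>0$, compute the estimate $\hat g$ of $g^{\rE}$ from Lemma~\ref{lem:contrast}. Return a minimizer of $\norm{g^r-\hat g}_2$ over $r\in\hat\Rc$.
\end{enumerate}
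\hrule
\end{minipage}
\end{center}

Theorem~\ref{thm:minimax} is proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Step~2 iterates the classical one-step bias correction, which \citet{vdl} use for functionals of normalized rewards. Step~3 treats the two policies as a semiparametric odds-ratio model \citep{trr}. The threshold $d/4$ comes from the estimation of bilinear functionals \citep{bickel,robins}, and the logarithmic rate in (c) parallels Gaussian deconvolution \citep{fan}.

\section{A worked example}\label{sec:car}

Consider a car with position $x\in\R^2/\mathbb Z^2$, heading $\omega\in\R/2\pi\mathbb Z$, and steering curvature $a\in[-1,1]$. After rescaling, this is our setting with $d=3$ and $m=1$. Identifying $\R^2$ with $\mathbb C$, driving a distance $t$ is the map
\[
\phi_a^t(x,\omega)=\Big(x+e^{\im\omega}\int_0^te^{\im ay}\,dy,\ \omega+at\Big).
\]
The second expert drives twice as fast as the first: $F_0(\cdot,a)=\phi_a^1$ and $F_1(\cdot,a)=\phi_a^2$.

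\begin{proposition}
This pair is strongly separating.
\end{proposition}

\begin{proof}
We check the hypotheses of Proposition~\ref{prop:fredholm}. Each map $\Phi_a^{ij}$ defined there equals $\phi_a^t$ for some $t\ne0$, so
\[
Y^{ij}=\Big(\im e^{\im\omega}\int_0^t(y-t)e^{\im ay}\,dy,\ t\Big).
\]
This is analytic in $a$, and its last coordinate is nonzero. Its first two derivatives at $a=0$ are nonzero real multiples of $(e^{\im\omega},0)$ and $(\im e^{\im\omega},0)$. Hence condition (A) holds.

Next let $Bu=0$ with $u$ continuous, and put $(t_0,t_1,t_2)=(1,2,0)$. Fix $j\in\mathbb Z^2$. Let $v_i(\omega)$ be the $j$-th Fourier coefficient of $u_i(\cdot,\omega)$, and let $q(\omega)=2\pi(j_1\sin\omega-j_2\cos\omega)$. For $a\ne0$ and $z=1/a$, the equation $Bu=0$ gives
\[
\sum_iv_i(\omega+at_i)\,e^{\im zq(\omega+at_i)}=0 .
\]
Taking the $l$-th Fourier coefficient in $\omega$, we get
\[
\sum_ie^{\im lt_i/z}G_i(z)=0,\qquad G_i(z)=\int v_i(\omega)e^{\im zq(\omega)-\im l\omega}\,d\omega .
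\]
The $G_i$ are entire, so this identity extends to $\mathbb C\setminus\{0\}$. For $l\ne0$, let $z\to0$ along the imaginary half-axis on which $e^{\im l/z}\to\infty$. If some $G_i$ were not identically zero, the term with the largest such $t_i$ would dominate the sum. So $G_i\equiv0$ for all $i$ and all $l\ne0$. Evaluating $G_i$ and $G_i'$ at $0$ shows that both $v_i$ and $v_iq$ are constant. Thus $v_i=0$ unless $j=0$, and every $u_i$ is constant.
\end{proof}

By Theorem~\ref{thm:minimax}(a), noiseless demonstrations at these two speeds yield a reward that transfers to every transition law on the same spaces, at the cloning rate up to a logarithmic factor.

\section{Conclusion}

\paragraph{Summary}
Two generic experts reveal the reward up to a blurring of its state-only component by the process noise, and further experts with the same noise reveal no more. This led to a necessary and sufficient condition for transfer at no loss in rate. For Gaussian noise, it led to a minimax exponent determined by the ratio of the target and source variances.

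\paragraph{Limitations and future work}
We assume known source dynamics on a torus, additive noise, uniform initial states, and Shannon entropy regularization. Algorithm~1 is not computationally efficient. The separation constants are not explicit, and other constants may be exponential in $RH/\tau$. Structured pairs can fail to separate, for instance when some coordinate evolves by the same equation in both systems. Two cases remain open. For independent data with $\beta<d/4$, we prove the upper bound in Theorem~\ref{thm:minimax}(b) only with $\sigma^2/\sigma_0^2$ multiplied by $8\beta/(4\beta+d)$. We also have no genericity result for noiseless experts with finitely many actions.

\begin{thebibliography}{99}\small
\bibitem[Alexandrova et al.(1999)]{abp} D.~Alexandrova, V.~Bogachev, and A.~Pilipenko. On the convergence of induced measures in variation. \emph{Sbornik: Mathematics}, 190, 1999.
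\bibitem[Belomestny et al.(2025)]{belomestny} D.~Belomestny, A.~Naumov, A.~Rubtsov, and S.~Samsonov. Statistical analysis of inverse entropy-regularized reinforcement learning. arXiv:2512.06956, 2025.
\bibitem[Bickel and Ritov(1988)]{bickel} P.~Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 1988.
\bibitem[Blaschke and Bol(1938)]{blaschke} W.~Blaschke and G.~Bol. \emph{Geometrie der Gewebe}. Springer, 1938.
\bibitem[Breiman and Friedman(1985)]{breiman} L.~Breiman and J.~Friedman. Estimating optimal transformations for multiple regression and correlation. \emph{JASA}, 80, 1985.
\bibitem[Cao et al.(2021)]{cao} H.~Cao, S.~Cohen, and L.~Szpruch. Identifiability in inverse reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Christ et al.(1999)]{cnsw} M.~Christ, A.~Nagel, E.~Stein, and S.~Wainger. Singular and maximal Radon transforms: analysis and geometry. \emph{Annals of Mathematics}, 150, 1999.
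\bibitem[Fan(1991)]{fan} J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 19, 1991.
\bibitem[Fontes-Merz(2006)]{fontes} N.~Fontes-Merz. A multidimensional version of Tur\'an's lemma. \emph{Journal of Approximation Theory}, 140, 2006.
\bibitem[Fu et al.(2018)]{fu} J.~Fu, K.~Luo, and S.~Levine. Learning robust rewards with adversarial inverse reinforcement learning. \emph{ICLR}, 2018.
\bibitem[Geist et al.(2019)]{geist} M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.
\bibitem[Hao et al.(2026)]{hao} G.-Y.~Hao, L.~van der Laan, A.~Bibaut, and N.~Kallus. Reward transfer from inverse reinforcement learning: a coupled minimax approach. arXiv:2605.27834, 2026.
\bibitem[Hunt et al.(1992)]{hunt} B.~Hunt, T.~Sauer, and J.~Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the AMS}, 27, 1992.
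\bibitem[Jakubczyk and Sontag(1990)]{jakubczyk} B.~Jakubczyk and E.~Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. \emph{SIAM Journal on Control and Optimization}, 28, 1990.
\bibitem[Kalouptsidi et al.(2021)]{kss} M.~Kalouptsidi, P.~Scott, and E.~Souza-Rodrigues. Identification of counterfactuals in dynamic discrete choice models. \emph{Quantitative Economics}, 12, 2021.
\bibitem[Kolmogorov and Tikhomirov(1959)]{kt} A.~Kolmogorov and V.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat.\ Nauk}, 14, 1959.
\bibitem[Mei et al.(2020)]{mei} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.
\bibitem[Ng et al.(1999)]{ng1999} A.~Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations. \emph{ICML}, 1999.
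\bibitem[Ng and Russell(2000)]{ng2000} A.~Ng and S.~Russell. Algorithms for inverse reinforcement learning. \emph{ICML}, 2000.
\bibitem[Robins et al.(2008)]{robins} J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 2008.
\bibitem[Rolland et al.(2022)]{rolland} P.~Rolland, L.~Viano, N.~Sch\"urhoff, B.~Nikolov, and V.~Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Schlaginhaufen and Kamgarpour(2024)]{sk24} A.~Schlaginhaufen and M.~Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. \emph{NeurIPS}, 2024.
\bibitem[Schlaginhaufen and Kamgarpour(2026)]{sk26} A.~Schlaginhaufen and M.~Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
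\bibitem[Tchetgen Tchetgen et al.(2010)]{trr} E.~Tchetgen Tchetgen, J.~Robins, and A.~Rotnitzky. On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika}, 97, 2010.
\bibitem[Tsybakov(2009)]{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[van der Laan et al.(2025)]{vdl} L.~van der Laan, A.~Bibaut, and N.~Kallus. Efficient inference for inverse reinforcement learning and dynamic discrete choice models. arXiv:2512.24407, 2025.
\bibitem[Villin et al.(2026)]{villin} V.~Villin, T.~Freihaut, A.~Schlaginhaufen, C.~Dimitrakakis, M.~Kamgarpour, and G.~Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\emph{Part (a).} The first claim follows from \eqref{eq:subopt}, the bound $\nu_P^\pi\ge(1-\gamma)\,ds$, and $\KL(p\|q)\ge\int(\sqrt p-\sqrt q)^2$. The second holds because both optimal policies are at least $e^{-2RH/\tau}$.

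\emph{Part (b).} Let $\Sigma=\Sub_P(r,\pi_P^{r'})+\Sub_P(r',\pi_P^r)$. The entropy terms cancel in this sum. By \eqref{eq:flow},
\[
\Sigma=\int\Delta\,d(\mu-\mu')=\int e\,d(\mu-\mu').
\]
An occupancy measure is the law of the last state-action pair of a trajectory that is stopped at an independent time, and that reaches time $t$ with probability $\gamma^t$. Data processing, the chain rule, and \eqref{eq:subopt} therefore give $\KL(\mu\|\mu')+\KL(\mu'\|\mu)\le H\Sigma/\tau$. Since $(p-q)\log(p/q)\ge2(p-q)^2/(p+q)$, Cauchy--Schwarz yields
\[
\Sigma^2\le\frac{H\Sigma}{2\tau}\int e^2\,d(\mu+\mu'),
\]
which proves the first claim. If $N$ has a bounded density, then every state along the trajectory has a bounded density, uniformly over $\Pc(N)$. The optimal policies are bounded too, so $\mu$ and $\mu'$ have bounded densities.

\emph{Part (c).} Let $P=QN$ and $v=T_N\Delta$, so that $\bar v=N\bar\Delta^\circ$. Choose
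\begin{equation}\label{eq:e}
e=\Delta-(E-\gamma P)\bar\Delta-\gamma\int\Delta=v-E\bar v+\gamma Q\bar v .
\end{equation}
Then $\norm e_\infty\le3\norm v_\infty$, and (b) gives the bound on $\Sub_P$. Moreover, $\pi_P^r=\pi_P^{r'+e}$. So \eqref{eq:delta} gives $\norm{\delta_P}_\infty\le(1+(1+\gamma)H)\norm e_\infty=2H\norm e_\infty$. \qed

\section{Proof of Theorem~\ref{thm:generic}(a)}\label{app:strong}

\subsection{A criterion for strong separation}

We need a known fact about image measures \citep{abp}, whose short proof we include.

\begin{lemma}\label{lem:tv}
Let $\Omega\subset\R^q$ be a cube. Let $\Psi_n\to\Psi$ in $C^1(\Omega,\Sc)$ and $w_n\to w$ in $C(\Omega)$, and suppose that the derivative of $\Psi$ has rank $d$ almost everywhere. Then the image of $w\,dx$ under $\Psi$ has a density, and the image of $w_n\,dx$ under $\Psi_n$ converges to it in total variation.
\end{lemma}

\begin{proof}
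Taking images does not increase total variation. So we may assume $w_n=w$, and we may approximate $w$ in $L^1$. The interior points of full rank form an open set of full measure. Near each of them, we can append $q-d$ coordinate functions to $\Psi$ and obtain a local diffeomorphism $\tilde\Psi$. By a partition of unity, we may thus assume that $w\ge0$ is compactly supported in a small ball on which $\tilde\Psi$, and the corresponding $\tilde\Psi_n$ for large $n$, are diffeomorphisms onto their images. By the change-of-variables formula, the images under these maps have densities that converge pointwise and have equal integrals. Apply Scheff\'e's lemma, and project onto the first $d$ coordinates.
\end{proof}

Let the pair be invertible, and put $F_2(s,a)=s$. For distinct $i,j\in\{0,1,2\}$, define
\[
\Phi_a^{ij}=F_j(\cdot,a)\circ F_i(\cdot,a)^{-1},\qquad Y^{ij}(x,a)=\big(\partial_x\Phi_a^{ij}(x)\big)^{-1}\partial_{a_1}\Phi_a^{ij}(x)\in\R^d .
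\]
Consider the following accessibility condition.
\begin{itemize}
\item[(A)] For all $i\ne j$, $x\in\Sc$, and $\eta\in\R^d\setminus\{0\}$, we have $\eta\cdot Y^{ij}(x,a)\ne0$ for almost every $a$.
\end{itemize}
Let $\Kc=\{u\in L^\infty(\Sc)^3:Bu=0,\ \int u_0=\int u_1=0\}$.

\begin{proposition}\label{prop:fredholm}
Under (A), the space $\Kc$ is finite-dimensional and consists of continuous functions. If in addition $\Kc=\{0\}$, the pair is strongly separating.
\end{proposition}

\begin{proof}
Let $J_i(x,a)$ be the absolute Jacobian determinant of $F_i(\cdot,a)^{-1}$ at $x$. The operator $B$ and its formal adjoint
\[
(B^*v)_i(x)=\int v\big(F_i(\cdot,a)^{-1}x,\,a\big)J_i(x,a)\,da
\]
are bounded on every $L^p$. We have $B^*B=\operatorname{diag}(\bar J_0,\bar J_1,\bar J_2)\,(I+K)$, where $K_{ii}=0$ and
\[
K_{ij}f(x)=\frac1{\bar J_i(x)}\int f(\Phi_a^{ij}x)\,J_i(x,a)\,da\qquad(i\ne j).
\]

\emph{Step 1: $K^d$ is compact.} Each entry of $K^d$ is a sum of products $K_{i_0i_1}\cdots K_{i_{d-1}i_d}$ with $i_{l-1}\ne i_l$. Such a product maps $f$ to the function
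\[
x\mapsto\int_{\Ac^d}f(x_d)\,w(x,a^1,\dots,a^d)\,da^1\cdots da^d,\qquad x_0=x,\quad x_l=\Phi_{a^l}^{i_{l-1}i_l}(x_{l-1}),
\]
with a continuous weight $w$. Fix $x$, and let $W_l$ be the span of the derivatives of $x_l$ with respect to $a_1^1,\dots,a_1^l$. By the chain rule, $W_l$ is the image of
\[
W_{l-1}+\R\,Y^{i_{l-1}i_l}(x_{l-1},a^l)
\]
under an invertible matrix. Neither $W_{l-1}$ nor $x_{l-1}$ depends on $a^l$. So (A) and Fubini's theorem give $\dim W_l=l$ almost everywhere, for $l\le d$. By Lemma~\ref{lem:tv}, the product is an integral operator with a kernel $k$ such that $x\mapsto k(x,\cdot)$ is continuous into $L^1$. By Arzel\`a--Ascoli, $K^d$ is compact from $L^\infty(\Sc)^3$ to $C(\Sc)^3$. Every $u\in\Kc$ satisfies $u=(-K)^du$, which proves the first claim.

\emph{Step 2: inversion.} Since a power of $K$ is compact, $I+K$ is Fredholm of index zero on $L^\infty(\Sc)^3$. Hence so is
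\[
Gu=B^*Bu+\Big(\int u_0,\ \int u_1,\ 0\Big).
\]
As $\ip{Gu}u=\norm{Bu}_2^2+(\int u_0)^2+(\int u_1)^2$, the kernel of $G$ is $\Kc$. If $\Kc=\{0\}$, then $G$ is invertible on $L^\infty$. This operator is the Banach adjoint of $G$ acting on $L^1$, so $G$ is invertible on $L^1$ as well. The two inverses agree on $L^\infty$. By Riesz--Thorin, $\Lambda v=(G^{-1}B^*v)_0$ is bounded on all $L^p$, uniformly in $p$.

Finally, given a bounded $u$, let $\tilde u=(u_0^\circ,\,u_1^\circ,\,u_2+\int u_0+\int u_1)$. Then $G\tilde u=B^*Bu$, and so $\Lambda Bu=u_0^\circ$.
\end{proof}

\subsection{The criterion holds generically}

Let $L=2d+m$, and consider the following condition.
\begin{itemize}
\item[(A$'$)] For all $i\ne j$ and all $(x,a)$, the vectors $\partial_{a_1}^lY^{ij}(x,a)$, $0\le l<L$, span $\R^d$.
\end{itemize}
Under (A$'$), the zeros of $a_1\mapsto\eta\cdot Y^{ij}(x,a)$ have finite order and are therefore isolated. So (A$'$) implies (A). It remains to show that the pairs with (A$'$) and $\Kc=\{0\}$ form an open dense set.

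\emph{Step 1: (A$'$) is open and dense.} It suffices to treat one choice of $(i,j)$. Openness follows from compactness of $\Zc$. Let $p:\R\to\R^d$ be a polynomial of degree at most $L$ with $p(0)=0$. We can change $\Phi_a^{ij}$ into $\Phi_a^{ij}+p(a_1)$ as follows. If $j\ne2$, replace $F_j$ by $F_j+p(a_1)$. If $j=2$, replace $F_i$ by $F_i(s-p(a_1),a)$. Either change adds $(\partial_x\Phi_a^{ij})^{-1}p'(a_1)$ to $Y^{ij}$.

For fixed $(x,a)$, the matrix $(\partial_{a_1}^lY^{ij})_{l<L}\in\R^{d\times L}$ is then an affine function of $(p'(a_1),\dots,p^{(L)}(a_1))$. This function is block triangular with invertible diagonal blocks. Hence $p$ is a smooth function of $(x,a)$ and of that matrix. The matrices of rank less than $d$ form a finite union of manifolds of codimension at least $L-d+1=d+m+1$. So the polynomials $p$ for which the condition fails lie in smooth images of manifolds of dimension at most $dL-1$. They form a null set in a space of dimension $dL$, and arbitrarily small good $p$ exist.

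\emph{Step 2: $\Kc=\{0\}$ is dense.} Assume (A$'$). For $t\in(0,1)$, define $\Kc_t$ like $\Kc$, but require $Bu=0$ only where $a_1\le t$. By Proposition~\ref{prop:fredholm} on this smaller action set, each $\Kc_t$ is finite-dimensional. These spaces decrease in $t$, and their intersection is $\Kc$. So $\Kc_t=\Kc$ for some $t<1$.

Suppose that $0\ne u\in\Kc$. Then $u_k$ is nonconstant for some $k\in\{0,1\}$, so it is not constant along all lines in some direction $\eta$. Replace $F_k$ by $F_k+\chi(a_1)\eta$, where $\chi$ is smooth and small, vanishes on $[0,t]$, and is positive on $(t,1]$. The new pair still satisfies (A$'$), and its space $\Kc'$ is contained in $\Kc_t=\Kc$. If $u$ were in $\Kc'$, subtracting the two relations would give $u_k(x+\chi(a_1)\eta)=u_k(x)$ for all $x$ and $a_1$. This contradicts the choice of $\eta$. Thus $\dim\Kc'<\dim\Kc$, and finitely many arbitrarily small steps reach $\Kc=\{0\}$.

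\emph{Step 3: $\Kc=\{0\}$ is open.} Let a pair satisfy (A$'$) and $\Kc=\{0\}$. Suppose that it is a limit of pairs with operators $K_n$ and elements $u^n\in\Kc^n$ of supremum norm one. These pairs eventually satisfy (A$'$). Let $k_n$ and $k$ be the kernels of corresponding products of length $d$. Lemma~\ref{lem:tv} gives $k_n(x_n,\cdot)\to k(x,\cdot)$ in $L^1$ whenever $x_n\to x$. As $\Sc$ is compact, $K_n^d\to K^d$ in operator norm on $L^\infty$. Since $u^n=(-K_n)^du^n$ and $K^d$ is compact, a subsequence of $u^n$ converges uniformly. The limit is continuous, has norm one, and lies in $\Kc$. This is a contradiction. \qed

\section{Proof of Theorem~\ref{thm:generic}(b)}\label{app:weak}

We use the multivariate Tur\'an--Nazarov inequality \citep{fontes} in the following form. If $p\ne0$ is a trigonometric polynomial of degree at most $M$ in each variable, then
\begin{equation}\label{eq:remez}
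\operatorname{Leb}\{x\in\Sc:|p(x)|\le t\norm p_\infty\}\le C_d\,t^{1/(2dM)}\qquad\text{for all }t>0 .
\end{equation}

Let $\psi$ be smooth, compactly supported in $(0,1)^d$, and equal to $1$ at the center of this cube. With independent vectors $\xi_{l,q}$ uniform on $[-1,1]^d$, define
\[
X(s)=\sum_{l\ge1}2^{-l^2}\sum_{q\in\{0,\dots,2^l-1\}^d}\xi_{l,q}\,\psi(2^ls-q),\qquad s\in[0,1)^d .
\]
The bumps of one level have disjoint supports, so each $C^l$ norm of $X$ has a deterministic bound.

Let $B$ refer to the perturbed pair. Choose actions with $\chi(a^0)=0$ and $\chi(a^1)=\lambda\ne0$, and put $B'u=Bu(\cdot,a^1)-Bu(\cdot,a^0)$. This depends neither on $u_2$ nor on the means of $u_0$ and $u_1$. Let $\mathcal T_M$ be the space of pairs $u=(u_0,u_1)$ of real mean-zero trigonometric polynomials of degree at most $M$, normed by $\norm u=\max_k\norm{u_k}_\infty$. Then $\dim\mathcal T_M\le2(2M+1)^d$ and $\norm{B'u}_\infty\le4\norm u$.

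Let $l=O(\log M)$ be the least integer with $2^{ld}\ge M^{d+2}$. Take $M$ so large that $\epsilon=|\lambda|2^{-l^2}<1/2$. Fix $u\in\mathcal T_M$ of norm one, say with $\norm{u_k}_\infty=1$. Condition on all randomness except the level-$l$ variables of $X_k$. At the center $s_q$ of the $q$-th cube of level $l$,
\[
B'u(s_q)=u_k\big(y_q+\lambda2^{-l^2}\xi_{l,q}\big)-c_q ,
\]
where $y_q$ and $c_q$ are now fixed. These $2^{ld}$ values are conditionally independent. Since $u_k$ has mean zero and norm one, $\norm{u_k-c_q}_\infty\ge1/2$. So \eqref{eq:remez} gives
\[
\Pr\big(|B'u(s_q)|\le t_M\big)\le(2\epsilon)^{-d}C_d\,(2t_M)^{1/(2dM)}\le\tfrac12\qquad\text{for }t_M=e^{-CM\log^2M},
\]
if $C$ is large enough. Therefore $\Pr(\norm{B'u}_\infty\le t_M)\le2^{-M^{d+2}}$.

The unit sphere of $\mathcal T_M$ has a $(t_M/8)$-net of size $\exp(O(M^{d+1}\log^2M))$. By a union bound and Borel--Cantelli, almost surely, for all large $M$, we have $\norm{B'u}_\infty>t_M$ on the net. Then $\norm{B'u}_\infty\ge t_M/2$ on the whole sphere. Since $\norm{B'u}_\infty\le2\norm{Bu}_\infty$, we may take $C_M=4/t_M=e^{o(M^2)}$. Small $M$ are covered because the spaces $\mathcal T_M$ are nested. \qed

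\section{Proofs of Theorems~\ref{thm:criterion} and~\ref{thm:gauss}}\label{app:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
\emph{Part (a).} For the two inequalities, combine Proposition~\ref{prop:reconstruct} with parts (a) and (c) of Lemma~\ref{lem:basic}, respectively. Without noise, let $v=(E-\gamma P^0)f$ and $v'=(E-\gamma P^1)f'$. Then $\Lambda(v'-v)=\gamma f^\circ$. Hence $\norm{v^\circ}_2\le C\norm{f^\circ}_2\le C\norm{v-v'}_2$, and the angle is positive.

\emph{Part (b).} The lower bounds follow from Proposition~\ref{prop:reconstruct}, applied with $N$ and with $N'$, and from Lemma~\ref{lem:basic}(a). The upper bounds follow from Lemma~\ref{lem:basic}(b) with $e$ as in \eqref{eq:e}. By Parseval,
\[
\norm{T_N\Delta}_2^2=\norm{\Delta-E\bar\Delta}_2^2+\sum_{j\ne0}|\hat N(j)|^2|c_j|^2,
\]
where the $c_j$ are the Fourier coefficients of $\bar\Delta$. This proves that the condition is sufficient. The choices $\rE=R\cos(2\pi j\cdot s)$ and $\hat r=0$ prove that it is necessary.
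\end{proof}

Now let $N=N_{\sigma_0}$ with $\sigma_0>0$. The value functions are uniformly bounded, so by \eqref{eq:contrast} the set $\Gc=\{g^r:r\in\Rc_0\}$ is bounded in every $C^l$. The Gagliardo--Nirenberg inequality then gives
\begin{equation}\label{eq:interp}
\norm w_\infty\le\norm w_{C^\beta}\le C_\eta\norm w_2^{1-\eta}\qquad\text{for }w\in\Gc-\Gc\text{ and }\eta\in(0,1),
\end{equation}
for any fixed $\beta>0$.

\begin{lemma}\label{lem:gauss}
Let the pair be weakly separating and $r,r'\in\Rc_0$. Put $x=\norm{g^r-g^{r'}}_2$ and $h=\gamma Nf_0^\circ$. Then $\norm h_\infty\le C_\kappa x^\kappa$ for every $\kappa\in(0,1)$. Moreover, if $\sigma>0$, $P\in\Pc_\sigma$, and $0<\kappa<\min\{1,\theta\}$, there is an $e\in\Delta+\Uc_P$ with $\norm{e-\delta_0}_\infty\le C_\kappa x^\kappa$.
\end{lemma}

\begin{proof}
By \eqref{eq:contrast}, $\tau(g^{r'}-g^r)=B(\gamma Nf_0,-\gamma Nf_1,u_2)$ for a continuous $u_2$. Let $y$ be the supremum norm of this function. Since $\norm{f_k}_\infty\le2RH$, truncating the Fourier series of $Nf_k$ at degree $M$ changes it by at most $Ce^{-cM^2}$. Weak separation gives
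\[
\norm h_\infty\le C(1+C_M)(y+e^{-cM^2}).
\]
For $0<y<1/2$, the choice $M=\lceil\sqrt{\log(1/y)/c}\,\rceil$ yields $\norm h_\infty\le C_\eta y^{1-\eta}$ for every $\eta\in(0,1)$. The same bound follows for $y=0$ by letting $M\to\infty$, and for $y\ge1/2$ because $h$ is bounded. Now \eqref{eq:interp} proves the first claim.

For $P=QN_\sigma$, take
\[
e=\Delta-(E-\gamma P)f_0=\delta_0-h\circ F_0+\gamma QN_\sigma f_0^\circ .
\]
Choose $t$ with $\kappa<t<\min\{1,\theta\}$, and put $\sigma'=\sqrt t\,\sigma_0<\sigma$. Then $N_\sigma$ is $N_{\sigma'}$ followed by convolution with a square-integrable density. H\"older's inequality for the Fourier coefficients gives
\[
\norm{N_\sigma f_0^\circ}_\infty\le C\norm{N_{\sigma'}f_0^\circ}_2\le C\norm{N_{\sigma_0}f_0^\circ}_2^t\,\norm{f_0^\circ}_2^{1-t}\le C\norm h_\infty^t .
\]
Apply the first claim with the exponents $\kappa$ and $\kappa/t$.
\end{proof}

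The lower bounds use the following target. Split $\Ac$ into two sets $\Ac^+,\Ac^-$ of positive measure. For $\sigma\ge0$, let $P^\star\in\Pc_\sigma$ move to $0$ under $\Ac^+$ and to $(1/2,0,\dots,0)$ under $\Ac^-$, and then add the noise $N_\sigma$. Compare $r=t\cos(2\pi js_1)$ with $r'=0$, where $j$ is odd and $0<t\le R$. Since $P^\star$ ignores the state, $V_{P^\star}^r$ equals $t\cos(2\pi js_1)$ plus a constant. So $\delta_{P^\star}$ takes one value on each of $\Ac^\pm$, and these values differ by $2\gamma te^{-2\pi^2\sigma^2j^2}$. Hence
\begin{equation}\label{eq:hard}
\norm{T_{N_{\sigma_0}}\Delta}_\infty=te^{-2\pi^2\sigma_0^2j^2},\qquad\norm{\delta_{P^\star}}_2\ge c\,te^{-2\pi^2\sigma^2j^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The function $\tau(g^{\rE}-g^{\hat r})$ equals $\delta_1-\delta_0$ minus its average over actions. So Lemma~\ref{lem:basic}(a) gives $x+\norm{\delta_0}_2\le C\sqrt{\eh}$. By Lemmas~\ref{lem:gauss} and~\ref{lem:basic}(b), the transfer error is at most $C_\kappa(\eh+\eh^{\,\kappa})$. This proves the first claim, because $\eh$ is bounded.

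For the converse, take the two rewards in \eqref{eq:hard}. By Lemma~\ref{lem:basic}, the training error in every environment of $\Pc_{\sigma_0}$ is at most $Ct^2e^{-4\pi^2\sigma_0^2j^2}$, while the transfer error is at least $ct^2e^{-4\pi^2\sigma^2j^2}$. Letting $t\to0$ rules out $\kappa>1$, and letting $j\to\infty$ rules out $\kappa>\theta$.
\end{proof}

\section{Proof of the upper bounds in Theorem~\ref{thm:minimax}}\label{app:upper}

By Lemma~\ref{lem:basic}(b), the loss is bounded on $\Rc_\beta$. We may therefore discard events of probability $O(1/n)$. The minimizers in Algorithm~1 exist because $\Rc_\beta$ is compact in the supremum norm. Throughout, we use \eqref{eq:delta} to compare $\rE$ with the current estimate.

\subsection{Step 1 of the algorithm}

We have $|\Fc|\le Cn$, and each $\varphi\in\Fc$ satisfies $\norm\varphi_1\le1$ and $\norm\varphi_\infty\le b^{-D}$. Also, $b^\beta\asymp\rho_n\asymp\sqrt{\log n/(nb^D)}$. We use two standard facts.

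First, Taylor's theorem on each cube and the equivalence of norms on polynomials give
\begin{equation}\label{eq:local}
\norm v_\infty\le C\max_{\varphi\in\Fc}|\ip\varphi v|+Cb^{\beta'}\norm v_{C^{\beta'}}\qquad\text{for }0<\beta'\le\beta .
\end{equation}
Second, suppose that $\norm w_1\le C$ and $\norm w_\infty\le Cb^{-D}$. Then $w$ has variance $O(b^{-D})$ under $\piE_k$, and Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
\Pr\big(|\hat\E_kw-\ip w{\piE_k}|>C'\rho_n\big)\le n^{-2}.
\end{equation}
So we may assume that $\rE\in\hat\Rc$. If the policies $\pi_k^r$, $r\in\Rc_\beta$, are bounded in $C^{\beta'}$, then \eqref{eq:local} and the lower bound on optimal policies give
\begin{equation}\label{eq:step1}
\max_k\norm{\delta_k}_\infty\le Cb^{\beta'}\qquad\text{for every }r\in\hat\Rc .
\end{equation}

If $\sigma_0>0$, then $P^kV_k^r$ is bounded in every $C^l$. As $\pi_k^r\propto e^{(r+\gamma P^kV_k^r)/\tau}$, we can take $\beta'=\beta$.

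If $\sigma_0=0$, let $\ell$ be a Lipschitz constant of $F_0$ and $F_1$, and choose $0<\beta'\le\min\{\beta,1\}$ with $\gamma\ell^{\beta'}<1$. The Bellman map sends a function with $\beta'$-H\"older seminorm $z$ to one with seminorm at most $C+\gamma\ell^{\beta'}z$. Iterating from $0$ shows that $V_k^r$, and hence $\pi_k^r$, is bounded in $C^{\beta'}$.

\subsection{Noiseless experts}

Let $\sigma_0=0$, and let $z=\norm{\Delta^\circ}_\infty$ be the error of the current estimate $r$. By \eqref{eq:step1} and Proposition~\ref{prop:reconstruct}, we initially have $z\le Cn^{-c}$.

Put $w_k=L_k^*\varphi$. Since $L_k$ is bounded on $L^\infty$ and on $L^1$, duality gives $\norm{w_k}_1\le C$ and $\norm{w_k}_\infty\le Cb^{-D}$. Conditionally on $r$,
\[
\E y_\varphi=\ip\varphi{r^\circ}+\sum_k\ip{w_k}{\tau(e^{\delta_k/\tau}-1)}=\ip\varphi{r^\circ+L_0\delta_0+L_1\delta_1}+O\big(\max_k\norm{\delta_k}_\infty^2\big).
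\]
By Proposition~\ref{prop:reconstruct} and Lemma~\ref{lem:basic}(c), this equals $\ip\varphi{(\rE)^\circ}+O(z^2)$. By \eqref{eq:bernstein}, applied to $w_k/\pi_k^r$, the objective of Step~2 is at most $C(\rho_n+z^2)$ at $\rE$. The same bound then holds at the minimizer. By \eqref{eq:local}, the new error is at most $C(\rho_n+z^2)$.

After $\lceil\log_2(1/c)\rceil$ repetitions, $z\le C\rho_n$. By Lemma~\ref{lem:basic}(c), the output is $C\rho_n^2$-transferable to $\Pc_0\supseteq\Pc_\sigma$. This proves the upper bound in (a).

\subsection{Noisy experts}

Let $\sigma_0>0$ and $\gE=g^{\rE}$. Put $\zeta=1$ for paired data, and $\zeta=\min\{1,8\beta/(4\beta+d)\}$ for independent data.

\begin{lemma}\label{lem:contrast}
There is an estimator $\hat g$ such that $\norm{\hat g-\gE}_2\le n^{-\zeta/2+o(1)}$ with probability at least $1-1/n$, uniformly over $\rE\in\Rc_\beta$.
\end{lemma}

\begin{proof}
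\emph{Step 1: a moment equation.} Write $\Pi_kw(s)=\int w(s,a)\,\piE_k(s,a)\,da$, and define
\[
\Gamma(g,w)=\int\big[\Pi_0(we^g)-\Pi_1(w)\,\Pi_0(e^g)\big]\,ds .
\]
Since $\Pi_0(we^{\gE})=\Pi_0(e^{\gE})\,\Pi_1(w)$, we have $\Gamma(\gE,w)=0$ for every $w$. For $w\in\Gc-\Gc$, the same identity gives
\begin{equation}\label{eq:coercive}
\Gamma(\gE+w,w)=\int\Pi_0(e^{\gE})\,\operatorname{Cov}_{\piE_1(s,\cdot)}(w,e^w)\,ds\ge c\norm w_2^2 .
\end{equation}
Here we used $\operatorname{Cov}(w,e^w)\ge e^{-\norm w_\infty}\operatorname{Var}(w)$, the lower bound on $\piE_1$, and $\bar w=0$. Moreover, $|\Gamma(g,w)-\Gamma(g',w)|\le C\norm{g-g'}_\infty\norm w_\infty$ for uniformly bounded $g,g'$.

\emph{Step 2: estimating one moment.} Fix $g\in\Gc$ and $w\in\Gc-\Gc$. We claim that $n'$ demonstrations of each expert give an estimate of $\Gamma(g,w)$ with mean squared error at most $C(n')^{-\zeta}\norm w_{C^\beta}^2$.

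For paired data, let $a^0,a^1$ be the two experts' actions at their common initial state $s$. Then $(w(s,a^0)-w(s,a^1))\,e^{g(s,a^0)}$ is unbiased and bounded by $C\norm w_\infty$, so its average proves the claim.

For independent data, we estimate the first term of $\Gamma$ by an average. The second term is $\ip{\Pi_1w}{\Pi_0e^g}$. Its two factors have $C^\beta$ norms at most $C\norm w_{C^\beta}$ and $C$. Let $\psi_1,\dots,\psi_J$ be an orthonormal basis of the piecewise polynomials of degree at most $\beta$ on a grid of side $b'$ in $\Sc$, so that $J\asymp(b')^{-d}$. We use the estimate $U\cdot W$, where
\[
U_l=\hat\E_1[\psi_lw],\qquad W_l=\hat\E_0[\psi_le^g].
\]
Up to sign, its bias is the inner product of the two projection residuals. This is at most $C(b')^{2\beta}\norm w_{C^\beta}$ in absolute value. The vectors $U$ and $W$ are independent. Since the initial state is uniform, their covariance matrices satisfy $\Sigma_U\preceq\norm w_\infty^2I/n'$ and $\Sigma_W\preceq CI/n'$. By Bessel's inequality, $|\E U|\le\norm w_\infty$ and $|\E W|\le C$. Therefore
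\[
\operatorname{Var}(U\cdot W)=\E U^\top\Sigma_W\,\E U+\E W^\top\Sigma_U\,\E W+\operatorname{tr}(\Sigma_U\Sigma_W)\le C\norm w_\infty^2\Big(\frac1{n'}+\frac J{(n')^2}\Big).
\]
The choice $b'\asymp(n')^{-2/(4\beta+d)}$ proves the claim.

\emph{Step 3: selection.} Let $\Gc_n\subseteq\Gc$ be a smallest $(1/n)$-net in the supremum norm. Since $\Gc$ is bounded in $C^l$, we have $\log|\Gc_n|\le C_ln^{D/l}$ for every $l$ \citep{kt}. Hence $\log|\Gc_n|\le n^{o(1)}$. Split the data into $\lceil C\log(n|\Gc_n|)\rceil$ blocks, and let $\hat\Gamma$ be the median of the block estimates from Step~2. Chebyshev's inequality, Hoeffding's inequality, and a union bound show that, with probability at least $1-1/n$,
\[
|\hat\Gamma(g,g-g')-\Gamma(g,g-g')|\le\omega_n\norm{g-g'}_{C^\beta}\qquad\text{for all }g,g'\in\Gc_n,
\]
where $\omega_n=n^{-\zeta/2+o(1)}\ge1/n$. Let $\hat g\in\Gc_n$ minimize the score
\[
\max_{g'\in\Gc_n\setminus\{g\}}\frac{|\hat\Gamma(g,g-g')|}{\norm{g-g'}_{C^\beta}} .
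\]
Choose $g^*\in\Gc_n$ within $1/n$ of $\gE$. By Step~1, the score of $g^*$ is at most $C\omega_n$, and hence so is that of $\hat g$. Suppose that $w=\hat g-g^*\ne0$. Since $\norm{\gE+w-\hat g}_\infty\le1/n$, the bounds \eqref{eq:coercive} and \eqref{eq:interp} give
\[
c\norm w_2^2\le\Gamma(\hat g,w)+C\norm w_\infty/n\le C\omega_n\norm w_{C^\beta}\le C_\eta\,\omega_n\norm w_2^{1-\eta}.
\]
Thus $\norm w_2\le C_\eta\,\omega_n^{1/(1+\eta)}$ for every $\eta\in(0,1)$, which proves the lemma.
\end{proof}

Since $\rE\in\hat\Rc$, Lemma~\ref{lem:contrast} and \eqref{eq:step1} show that the output of Step~3 satisfies
\[
\norm{g^{\hat r}-\gE}_2\le n^{-\zeta/2+o(1)}\qquad\text{and}\qquad\norm{\delta_0}_\infty\le C\rho_n .
\]
For $\sigma>0$, Lemmas~\ref{lem:gauss} and~\ref{lem:basic}(b) bound the transfer error to $\Pc_\sigma$ by
\[
C\rho_n^2+n^{-\zeta\min\{1,\theta\}+o(1)}=n^{-\min\{\alpha,\zeta\theta\}+o(1)},
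\]
where we used $\zeta>\alpha$. If $\beta\ge d/4$ or the data are paired, then $\zeta=1$. This proves the upper bound in (b).

For $\sigma=0$, identity \eqref{eq:visible} and Lemma~\ref{lem:gauss} give $\norm{T_N\Delta}_\infty\le Cn^{-c}$. Hence $\norm{\Delta-E\bar\Delta}_\infty$ and $\norm{N\bar\Delta^\circ}_\infty$ are at most $Cn^{-c}$. The $j$-th Fourier coefficient of $\bar\Delta^\circ$ is therefore at most $Cn^{-c}e^{2\pi^2\sigma_0^2|j|^2}$ in absolute value. Since $\bar\Delta$ is bounded in $C^\beta$, a smooth frequency cutoff to $|j|\le M$ changes it by at most $CM^{-\beta}$ in the supremum norm. So
\[
\norm{\bar\Delta^\circ}_\infty\le CM^{-\beta}+CM^de^{2\pi^2\sigma_0^2M^2}n^{-c}.
\]
Taking $M=c'\sqrt{\log n}$ with $c'$ small gives $\norm{\Delta^\circ}_\infty\le C(\log n)^{-\beta/2}$. Lemma~\ref{lem:basic}(b) with $e=\Delta^\circ$ proves the upper bound in (c). \qed

\section{Proof of the lower bounds in Theorem~\ref{thm:minimax}}\label{app:lower}

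The active learner can simulate both kinds of data, so it suffices to treat this learner. If two densities satisfy $|\log(p/q)|\le z$, then $\KL(p\|q)\le z^2/2$ by Hoeffding's lemma. By Lemma~\ref{lem:basic}(c) and the chain rule, the laws of the observations under $r$ and $r'$ therefore have divergence at most
\begin{equation}\label{eq:information}
Cn\,\norm{T_{N_{\sigma_0}}\Delta}_\infty^2 .
\end{equation}

Let $\Pc=\{P^\star,P^{\mathrm u}\}\subset\Pc_\sigma$, where $P^\star$ is as in \eqref{eq:hard} and $P^{\mathrm u}$ draws the next state uniformly. The learner outputs policies $(\hat\pi_P)_{P\in\Pc}$. By Lemma~\ref{lem:basic}(a), its loss under the reward $r$ is at least a constant times the square of the distance $\max_{P\in\Pc}\norm{\sqrt{\hat\pi_P}-\sqrt{\pi_P^r}}_2$. In this metric, the optimal policies of $r$ and $r'$ are at least $c\max_{P\in\Pc}\norm{\delta_P}_2$ apart. So the standard reductions to testing apply \citep[Chapter~2]{tsybakov}.

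\paragraph{The bound $n^{-\alpha}$}
For small $b>0$, choose $J\asymp b^{-D}$ smooth bumps $\psi_l$ on $\Zc$ with disjoint supports such that
\[
\bar\psi_l=0,\qquad\norm{\psi_l}_\infty\le1,\qquad\norm{\psi_l}_2^2\asymp b^D,\qquad\norm{\psi_l}_{C^\beta}\le Cb^{-\beta}.
\]
For $m\ge1$, these are rescaled translates of one bump whose integral over actions is zero. For finite $\Ac$, they are bumps on $\Sc$ multiplied by a fixed nonzero function of $a$ with mean zero.

For $\omega\in\{0,1\}^J$, let $r_\omega=cb^\beta\sum_l\omega_l\psi_l$, which lies in $\Rc_\beta$ if $c$ is small. By the Varshamov--Gilbert bound, there are $e^{cJ}$ such rewards whose differences satisfy $\norm\Delta_2\ge cb^\beta$. Since $\bar\Delta=0$, we have $T_{N_{\sigma_0}}\Delta=\Delta$, so \eqref{eq:information} is at most $Cnb^{2\beta}$. Moreover, $\delta_{P^{\mathrm u}}-\Delta$ is a function of $s$ alone, so $\norm{\delta_{P^{\mathrm u}}}_2\ge\norm\Delta_2$. Fano's inequality with $b=c'n^{-1/(2\beta+D)}$ and $c'$ small gives a risk of at least $cb^{2\beta}\asymp n^{-\alpha}$.

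\paragraph{The bound caused by noise}
Let $\sigma_0>0$, and let $j$ be the least odd integer with $j\ge\sqrt{\log n}/(2\pi\sigma_0)$. Take the two rewards in \eqref{eq:hard} with $t=cj^{-\beta}$, so that both lie in $\Rc_\beta$. Then \eqref{eq:information} is bounded by a constant. Le Cam's two-point method gives a risk of at least
\[
c\,j^{-2\beta}e^{-4\pi^2\sigma^2j^2}.
\]
Since $4\pi^2\sigma_0^2j^2=\log n+O(\sqrt{\log n})$, this is $n^{-\sigma^2/\sigma_0^2-o(1)}$ for $\sigma>0$. For $\sigma=0$, it is of order $(\log n)^{-\beta}$.

\paragraph{The experts' own systems as targets}
Both arguments use the targets only through the inequality $\max_{P\in\Pc}\norm{\delta_P}_2\ge c\norm{T_{N_\sigma}\Delta}_2$ for the rewards involved. For a strongly separating pair, Proposition~\ref{prop:reconstruct} with $N=N_\sigma$ gives this inequality when $\Pc$ consists of $F_0$ and $F_1$ with noise $N_\sigma$. This proves the last claim of the theorem. \qed

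\end{document}
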